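# Cubic regularization in a learned metric: beyond the rate $k^{-7/2}$ for convex problems with constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

For convex minimization with an $L$-Lipschitz Hessian, the optimal guarantee after $k$ second-order oracle calls is $O(LR^3/k^{7/2})$, where $R$ is the distance to a solution. Under the same assumptions, we replace both $L$ and $R$ by smaller quantities that decrease with $k$ and are not known to the method. The estimate contains no logarithms and no dimension. It gives the rate $O(k^{-9/2})$ for generalized linear models and $O(k^{-5})$ when the Hessian is Lipschitz in an unknown norm of bounded trace. On the simplex it gives $O(k^{-5})$ with no extra assumption on the objective. We prove matching lower bounds for deterministic methods on every convex body invariant under permutations and sign changes of the coordinates. For monotone variational inequalities on the simplex we obtain the rate $O(k^{-3})$.

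**Keywords:** convex optimization, variational inequalities, cubic regularization, variable metric, cutting planes, oracle complexity.

## 1 Introduction

**Motivation.** Let $f$ be convex with $L$-Lipschitz Hessian on a closed convex set $Q$. Let $x^*$ be a minimizer, $x_0\in Q$ a starting point, and $z^*=x^*-x_0$. The main result of Nesterov [19, Theorem 3] is an accelerated cubic Newton method with error $O(L\|z^*\|^3/k^3)$. Monteiro and Svaiter [18] improved this to $O(L\|z^*\|^3/k^{7/2})$, and the logarithmic cost of their line search was removed in [4, 11]. In terms of $L$ and $\|z^*\|$ alone, nothing better is possible [1]. It was found recently that the shape of $Q$ can speed up first-order methods [3, 16]. The closest result to ours is due to Loginov et al. [14, Proposition E.4], who obtain the second-order rate $LR^3/k^5$, up to logarithmic factors, on the $\ell_1$-ball of radius $R$.

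In this paper we prove, under the assumptions of [19], that $k$ oracle calls suffice for

$$f(x_k)-f(x^*)\;\le\; C\left(\frac{L_k\,\rho_k(z^*)^3}{k^2}+\frac{L\|z^*\|^3}{k^7}\right),\tag{1.1}$$

where $C$ is an absolute constant. Here $\rho_k(z^*)\le k^{-1/s}\|z^*\|_s$ for all $s\in[1,2]$ at once. The constant $L_k\le L$ measures the variation of the Hessian in the best of all Euclidean norms, each norm being charged only for the average of its $k$ largest eigenvalues. The method knows neither this norm nor any bound on $z^*$.

Up to a constant factor, (1.1) is never worse than the optimal bound above. The factor $\rho_k$ removes the logarithms from the rate of [14] and extends that rate to arbitrary feasible sets, including unbounded ones. The factor $L_k$ gives a further polynomial gain, even without constraints. For example, every generalized linear model with bounded features has $L_k=O(1/k)$. We know of no earlier second-order estimate of this kind.

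Several ingredients come from earlier work. The alternative between a descent step and a deep cut is taken from accelerated level methods [13, 14, 16], and the relative error test from [18]. Centroids of a log-concave prior are the Bayes points of learning theory [7]. A determinant bound on the cost of cuts appears in [24]. Our correction of the metric is a space dilation in the sense of Shor [20]. Changing a metric after a failed step is also the idea of width reduction [5] and of the first-order methods [9, 12].

**Contents.** Section 2 bounds the number of deep cuts that a special log-concave measure admits. In Section 3 we study the cubic Newton step in a variable metric and bound the number of corrections of this metric. Section 4 presents the minimization method and proves (1.1). Section 5 gives the lower bounds, and Section 6 treats variational inequalities. Section 7 discusses the limitations of the results.

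**Notation.** We work in $E=\mathbb R^n$ with the standard Euclidean norm $\|\cdot\|$. The norm of [19] takes this form in any orthonormal basis. We write $\|\cdot\|_s$ for the $\ell_s$-norm and $\mathcal B_s$ for its unit ball. For a symmetric matrix $B\succeq0$ with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$, extended by zeros, put

$$\|h\|_B=\langle Bh,h\rangle^{1/2},\qquad \kappa_m(B)=\frac{\lambda_1+\dots+\lambda_m}{m}.$$

The centered Gaussian measure with covariance $\Gamma$ is $\gamma_\Gamma$. The Gaussian width of a compact set $P$ is $w(P)=\mathbb E\max_{p\in P}\langle \xi,p\rangle$, where $\xi\sim\gamma_I$. One oracle call returns $f$, $\nabla f$ and $\nabla^2f$ at one point. For an operator it returns the value and the Jacobian. Our methods call the oracle only at feasible points.

## 2 Deep cuts of a log-concave measure

Fix a compact convex set $P\ni0$ with $w(P)\le1$. The choice $P=\{0\}$ is always allowed. For an integer $m\ge1$ define

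$$S_m=\sqrt m\,\mathcal B_2+m\,\mathcal B_1+mP,\qquad \rho_m(z)=\min\{t\ge0:\ z\in tS_m\}.$$

For compact $Q$ put $\rho_m(Q)=\max_{x\in Q}\rho_m(x-x_0)$. The sequence $\rho_m(z)$ is nonincreasing in $m$, and $m\rho_m(z)$ is nondecreasing. Moreover,

$$\frac{\|z\|}{5m}\;\le\;\rho_m(z)\;\le\;\frac{\|z\|_s}{m^{1/s}},\qquad 1\le s\le2.\tag{2.1}$$

Indeed, every $p\in P$ satisfies $\|p\|\le\sqrt{2\pi}\,w(P)<3$, so $S_m\subseteq5m\mathcal B_2$. For the upper bound, let $t=m^{-1/s}\|z\|_s$ and write $z=a+b$, where $a$ consists of the coordinates exceeding $t$ in absolute value. Then $\|a\|_1\le mt$ and $\|b\|^2\le mt^2$.

If $Q$ is compact and is not a single point, we may take $P=(Q-x_0)/w(Q)$. This gives

$$\rho_m(Q)\le w(Q)/m.\tag{2.2}$$

For the rest of this section and the next one, fix $m\ge64$, a scale $\sigma>0$, and a point $\bar x\in Q$ with

$$\|\bar x-x_0\|\le m^3\sigma.\tag{2.3}$$

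Put $d=(\bar x-x_0)/\sigma$ and $A=mP+[0,d]$. The Wills functional of $A$ is

$$W(A)=(2\pi)^{-n/2}\int_E e^{-\operatorname{dist}(y,A)^2/2}\,dy .$$

**Lemma 1** *We have $W(A)\le e^{5m/4}$.*

**Proof:**
We first recall the proof of McMullen's inequality [17]. The function $\operatorname{dist}(y,tP)^2$ is jointly convex in $y$ and $t\ge0$. By Prékopa's theorem $\ln W(tP)$ is concave in $t$, and it vanishes at zero. Also $W(tP)\le\mathbb E\exp(t\max_{p\in P}\langle\xi,p\rangle)$. Hence

$$\tfrac1m\ln W(mP)\le\lim_{t\downarrow0}\tfrac1t\ln W(tP)\le w(P)\le1 .$$

Now divide $[0,d]$ into $m^3$ equal parts by points $d_i$, including the endpoints. Let $p+d'$, with $p\in mP$ and $d'\in[0,d]$, be the point of $A$ nearest to $y$. Either $d'$ is an endpoint, or $y-p-d'$ is orthogonal to $d$. In both cases $\operatorname{dist}(y-d_i,mP)^2\le\operatorname{dist}(y,A)^2+\frac14$ for some $i$. Therefore $W(A)\le e^{1/8}(m^3+1)e^m\le e^{5m/4}$. □

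Let $Y$ have density proportional to $e^{-\operatorname{dist}(y,A)^2/2}$. Let $\zeta$ be independent of $Y$, with density $2^{-n}e^{-\|y\|_1}$. Denote by $\mu$ the law of

$$x_0+\sigma(Y+\zeta).\tag{2.4}$$

This measure is log-concave. Let $\mathcal C$ be a convex set with $\mu(\mathcal C)>0$. We call $c$ a *center* of $\mathcal C$ if every hyperplane through $c$ leaves at most $\frac23$ of the measure of $\mathcal C$ on each side. The $\mu$-centroid of $\mathcal C$ is a center. This follows from Grünbaum's inequality: a half-space containing the centroid of a log-concave probability measure has measure at least $1/e$ (see [15]). To *cut $\mathcal C$ by $g$* at a center $c$ means to replace it by $\{x\in\mathcal C:\langle g,x-c\rangle\le0\}$.

The next lemma allows the depth of the cuts to be measured in a metric that is chosen afterwards.

**Lemma 2** *Starting from $\mathcal C=E$, make successive cuts by nonzero vectors $g_1,\dots,g_N$ at centers $c_1,\dots,c_N$. Let*

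$$0\prec\Sigma\preceq\sigma^2I,\qquad\det(\Sigma/\sigma^2)\ge2^{-m}.\tag{2.5}$$

*If some $z\in[x_0,\bar x]+\sigma S_m$ satisfies $\langle g_i,c_i-z\rangle\ge4\|g_i\|_\Sigma$ for all $i$, then $N<20m$.*

**Proof:**
We may assume that $x_0=0$, $\sigma=1$ and $\|g_i\|_\Sigma=1$. Let

$$\Omega=\{x:\ |\langle g_i,x\rangle|\le4,\ i=1,\dots,N\}.$$

The set $z+\Omega$ survives all cuts, so $\mu(z+\Omega)\le(2/3)^N$. We now bound this measure from below.

Write $z=p+a+b$ with $p\in A$, $\|a\|_1\le m$ and $\|b\|^2\le m$. The density of $Y-p$ is at least $W(A)^{-1}$ times the standard Gaussian density. The density of $\zeta-a$ is at least $e^{-m}$ times that of $\zeta$. By Lemma 1,

$$\mu(z+\Omega)\ge e^{-9m/4}\,\mathbb P(\xi+\zeta\in b+\Omega),$$

where $\xi\sim\gamma_I$ is independent of $\zeta$.

As in [6], we use that the Laplace law is a Gaussian mixture. Let $D$ be diagonal with independent exponential entries of mean 2, and put $\Gamma=I+D$. Then the last probability equals $\mathbb E\,\gamma_\Gamma(b+\Omega)$, and $\mathbb E\,\Gamma=3I$. Since $\Omega=-\Omega$ and $\Gamma\succeq I$,

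$$\gamma_\Gamma(b+\Omega)=e^{-\langle\Gamma^{-1}b,b\rangle/2}\int_\Omega\cosh\langle\Gamma^{-1}b,x\rangle\,d\gamma_\Gamma(x)\ge e^{-m/2}\gamma_\Gamma(\Omega).$$

Put $K=\Sigma^{-1}-I\succeq0$ and $\Gamma'=(\Gamma^{-1}+K)^{-1}$. A comparison of densities gives

$$\gamma_\Gamma(\Omega)\ge\det(I+K\Gamma)^{-1/2}\,\gamma_{\Gamma'}(\Omega).$$

By Šidák's inequality [21], the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. For a standard normal variable $\eta$, comparing a square with its inscribed disc gives

$$\mathbb P(|\eta|\le t)^2\ge1-e^{-t^2/2}\ge\frac{t^2}{t^2+2}\ge e^{-2/t^2}.$$

Hence $\gamma_{\Gamma'}(\Omega)\ge\exp\big(-\frac1{16}\sum_i\langle\Gamma'g_i,g_i\rangle\big)$.

It remains to average over $D$. By concavity of the log-determinant and (2.5),

$$\mathbb E\ln\det(I+K\Gamma)\le\ln\det(I+3K)\le3\ln\det(I+K)\le3m\ln2 .$$

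Further, for $q=\Sigma g_i$ we have $g_i=q+Kq$. Therefore

$$\langle\Gamma'g_i,g_i\rangle=\max_x\big\{2\langle q+Kq,x\rangle-\langle\Gamma^{-1}x,x\rangle-\langle Kx,x\rangle\big\}\le\langle\Gamma q,q\rangle+\langle Kq,q\rangle .$$

The expectation of the right-hand side is at most $3\langle(I+K)q,q\rangle=3$. Combining these estimates by Jensen's inequality, we obtain

$$N\ln\tfrac32\;\le\;\left(\tfrac94+\tfrac12+\tfrac32\ln2\right)m+\tfrac3{16}N .$$

The coefficient of $m$ is less than 4, and $\ln\frac32-\frac3{16}>\frac15$. □

## 3 The regularized Newton step in a variable metric

Let $F$ be a monotone operator on $Q$ with $L$-Lipschitz Jacobian. We call a matrix $B\succeq0$ *admissible* if

$$|\langle(F'(x)-F'(y))h,u\rangle|\le\|x-y\|_B\,\|h\|_B\,\|u\|_B,\qquad x,y\in Q,\quad h,u\in E.\tag{3.1}$$

This is the Lipschitz condition of [19] in the seminorm defined by $B$, with the constant absorbed into $B$. Define

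$$L_m=\inf\{\kappa_m(B)^{3/2}:\ B\text{ is admissible}\}.\tag{3.2}$$

The matrix $L^{2/3}I$ is admissible, so $L_m\le L$. The number $L_1$ is the least Lipschitz constant of $F'$. The sequence $L_m$ is nonincreasing, and $m^{3/2}L_m$ is nondecreasing.

Our metric is a matrix $\Sigma\succ0$, and we always write $H=\Sigma^{-1}$. Steps are measured in $\|\cdot\|_H$ and gradients in the dual norm $\|\cdot\|_\Sigma$. For $y\in Q$ and $\ell>0$, let $T\in Q$ solve

$$\langle F(y)+F'(y)(T-y)+\ell rH(T-y),\,x-T\rangle\ge0\quad\forall x\in Q,\qquad r=\|T-y\|_H .\tag{3.3}$$

This is the step $T_{2\ell}(y)$ of [19] in the norm $\|\cdot\|_H$. For $F=\nabla f$ it minimizes over $Q$ the quadratic Taylor model plus $\frac\ell3\|\cdot-y\|_H^3$. Put

$$e=F(T)-F(y)-F'(y)(T-y),\qquad g=e-\ell rH(T-y),\qquad\omega=\langle g,y-T\rangle .$$

Then (3.3) reads

$$\langle F(T),x-T\rangle\ge\langle g,x-T\rangle\qquad\forall x\in Q.\tag{3.4}$$

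We call the step *accurate* if $\|e\|_\Sigma\le\frac12\ell r^2$. Computing the step and checking this condition take two oracle calls.

**Lemma 3** *An accurate step satisfies $\|g\|_\Sigma\le\frac32\ell r^2$, $\ \omega\ge\frac12\ell r^3$, and*

$$\tfrac12\omega+a\;\ge\;(a/\ell)^{1/3}\,\|g\|_\Sigma\qquad\text{for all }a\ge0.\tag{3.5}$$

**Proof:**
The first two inequalities follow from the definition of $g$. Expanding $\|g+\ell rH(T-y)\|_\Sigma^2\le\frac14\ell^2r^4$, we get

$$\|g\|_\Sigma^2\le2\ell r\omega-\tfrac34\ell^2r^4 .$$

For fixed $\omega$, the right-hand side is largest at $r^3=2\omega/(3\ell)$. This gives $\|g\|_\Sigma^3\le\frac32\ell\omega^2$. By the arithmetic-geometric mean inequality,

$$\frac\omega4+\frac\omega4+a\ge3\left(\frac{\omega^2a}{16}\right)^{1/3}\ge\left(\frac{27a}{24\ell}\right)^{1/3}\|g\|_\Sigma .$$

□

If the step is not accurate, then $r>0$ and $e\ne0$. In this case we discard the step and *correct* the metric:

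$$\Sigma_+=\Sigma-\tfrac14\big(hh^{\top}+uu^{\top}\big),\qquad h=\frac{T-y}{r},\qquad u=\frac{\Sigma e}{\|e\|_\Sigma}.\tag{3.6}$$

**Lemma 4** *Fix $\ell$ and start from $\Sigma=\sigma^2I$. Then (2.5) holds as long as at most $m$ corrections have been made. If $m$ corrections occur, then $\ell\le12L_m\sigma^3$.*

**Proof:**
Since $\|h\|_H=\|u\|_H=1$, the matrix $I-\Sigma^{-1/2}\Sigma_+\Sigma^{-1/2}$ is positive semidefinite with trace $\frac12$. Hence $0\prec\Sigma_+\preceq\Sigma$ and $\det\Sigma_+\ge\frac12\det\Sigma$. This proves the first claim. It also shows that $\|h\|,\|u\|\le\sigma$.

Let $B$ be admissible. Integrating (3.1) along $[y,T]$, we find that at a correction

$$\tfrac12\ell r^2<\|e\|_\Sigma=\langle e,u\rangle\le\tfrac12r^2\|h\|_B^2\|u\|_B .$$

Thus $\max\{\|h\|_B^2,\|u\|_B^2\}>\ell^{2/3}$.

Put $\kappa=\kappa_m(B)$, and let $B_1$ be the positive part of $B-\lambda_m(B)I$. Then $B\preceq B_1+\kappa I$ and $\operatorname{tr}B_1\le m\kappa$. The nonnegative quantity $\operatorname{tr}(B_1\Sigma)$ is initially at most $m\kappa\sigma^2$. Each correction decreases it by

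$$\tfrac14\big(\|h\|_{B_1}^2+\|u\|_{B_1}^2\big)\ge\tfrac14\big(\ell^{2/3}-\kappa\sigma^2\big).$$

After $m$ corrections we get $\ell^{2/3}\le5\kappa\sigma^2$. It remains to take the infimum over $B$ and to note that $5^{3/2}<12$. □

Both methods below use the following search. Its data are $m,\sigma,\bar x,\ell$ and the nonempty compact convex set

$$Z=Q\cap\big([x_0,\bar x]+\sigma S_m\big).$$

> **Search (3.7).** Set $\mathcal C=E$ and $\Sigma=\sigma^2I$. Repeat the following pass.
>
> 1. Take a center $c$ of $\mathcal C$ and its projection $v$ onto $Z$ in the norm $\|\cdot\|_H$. If $\|c-v\|_H\ge4$, cut $\mathcal C$ by $H(c-v)$ and end the pass.
> 2. The calling method chooses $y\in Q$. Compute the step (3.3). If it is not accurate, apply (3.6) and end the pass.
> 3. Give $T$ and $g$ to the calling method, which may cut $\mathcal C$ by $g$.
>
> Stop with *exclusion* after $20m$ cuts, or with *overflow* after $m$ corrections.

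**Theorem 1** *Assume (2.3). If the search ends with overflow, then $\ell\le12L_m\sigma^3$. If it ends with exclusion, then no point $z\in Z$ satisfies*

$$\langle g,v-z\rangle>8\|g\|_\Sigma\tag{3.8}$$

*at all cuts made in Step 3, where $v$ and $\Sigma$ have their values at the time of the cut.*

**Proof:**
The first claim is Lemma 4. Suppose that $z\in Z$ satisfies (3.8) at all cuts of Step 3. At such a cut $g\ne0$ and $\|c-v\|_H<4$, so $\langle g,c-z\rangle\ge4\|g\|_\Sigma$. At a cut of Step 1, the projection property gives

$$\langle H(c-v),c-z\rangle\ge\|c-v\|_H^2\ge4\|H(c-v)\|_\Sigma>0 .$$

The matrix $\Sigma$ only decreases, so all these inequalities hold for its final value. That value satisfies (2.5). By Lemma 2, fewer than $20m$ cuts were made. □

## 4 A method for constrained minimization

Consider the problem

$$f^*=\min\{f(x):\ x\in Q\},\tag{4.1}$$

where $Q$ is closed and convex, and $f$ is convex with $L$-Lipschitz Hessian on $Q$, $L>0$. Fix any solution $x^*$ and put $z^*=x^*-x_0$. We apply Section 3 to $F=\nabla f$. By (3.4) and convexity,

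$$f(x)\ge f(T)+\langle g,x-T\rangle\qquad\forall x\in Q.\tag{4.2}$$

The following test starts from a point $\bar x\in Q$ and a number $U\ge f(\bar x)$. It tries to lower this number by $\Delta>0$.

> **Test (4.3)** with parameters $m,\sigma,\Delta$.
>
> Set $\alpha=1/m$, $\ \ell=m^2\Delta/512$, $\ x=\bar x$, $\ V=U$.
>
> Run search (3.7) with $y=(1-\alpha)x+\alpha v$. In its Step 3 proceed as follows.
>
> * If $f(T)+\frac12\omega>V-\alpha\Delta$, cut $\mathcal C$ by $g$.
> * Otherwise make a *descent*: with $\tau=\min\{1,\Delta/(V-f(T))\}$, replace $x$ by $(1-\tau)x+\tau T$ and $V$ by $(1-\tau)V+\tau f(T)$. If now $V\le U-\Delta$, stop with *success*.
>
> For every outcome, return $(x,V)$.

**Lemma 5** *Let $m\ge64$ and assume (2.3). The test makes at least one and at most $44m$ oracle calls. At all times $f(x)\le V\le U$ and*

$$\|x-x_0\|\le\|\bar x-x_0\|+6m\sigma.\tag{4.4}$$

*Exclusion implies*

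$$U-f^*\le3\Delta\max\{1,\rho_m(z^*)/\sigma\},\tag{4.5}$$

*and overflow implies*

$$\Delta\le6144\,L_m\sigma^3/m^2.\tag{4.6}$$

**Proof:**
Convexity preserves the inequality $f(x)\le V$. Each descent lowers $V$ by at least $\alpha\Delta$. So there are at most $m$ descents and at most $22m$ passes. Since $Z\neq\emptyset$, Theorem 1 shows that the test cannot end without an oracle call.

At a descent, Lemma 3 gives

$$(\tau r)^3\le\tau r^3\le\frac{2\tau\omega}{\ell}\le\frac{4\tau(V-f(T))}{\ell}\le\frac{4\Delta}\ell=\frac{2048}{m^2}\le1 .$$

Hence the new $x$ lies within Euclidean distance $\tau\|T-y\|\le\sigma$ of the segment $[x,v]$. Also $\|v-x_0\|\le\|\bar x-x_0\|+5m\sigma$. Induction over the descents proves (4.4).

Inequality (4.6) is the first claim of Theorem 1. To prove (4.5), suppose that it fails. Then $\theta=3\Delta/(U-f^*)$ satisfies $\theta<1$ and $\theta\rho_m(z^*)<\sigma$. Therefore the point

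$$z=(1-\theta)\bar x+\theta x^*=\big[(1-\theta)\bar x+\theta x_0\big]+\theta z^*$$

belongs to $Z$. While the test is running, $f(z)\le U-3\Delta\le V-2\Delta$. Apply (4.2) at the point $(1-\alpha)x+\alpha z=y-\alpha(v-z)$:

$$V-2\alpha\Delta\ge f(T)+\omega-\alpha\langle g,v-z\rangle .$$

At every cut of Step 3 this gives

$$\alpha\langle g,v-z\rangle>\tfrac12\omega+\alpha\Delta\overset{(3.5)}{\ge}(\alpha\Delta/\ell)^{1/3}\|g\|_\Sigma=8\alpha\|g\|_\Sigma .$$

By Theorem 1, exclusion is impossible. □

The method repeats this test with slowly growing $m$. It increases the scale $\sigma$ only after observing more progress than the current scale can explain. The constant $L$ is used only in the first step.

> **Method (4.7).**
>
> Compute the step (3.3) with $y=x_0$, $\Sigma=I$, $\ell=L$. If $r=0$, return $x_0$. Otherwise set
> $$\bar x=T,\quad U=f(T),\quad m_0=64,\quad\sigma_0=r/512,\quad\Delta_0=Lr^3 .$$
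>
> **Round $j\ge0$.** Run test (4.3) with parameters $m_j,\sigma_j,\Delta_j$ repeatedly, each time replacing $(\bar x,U)$ by its output. End the round after eight successes, or at the first other outcome. Put $m_{j+1}=m_j+\lfloor m_j/16\rfloor$ and $\beta_j=m_{j+1}/m_j$, and set
> $$(\sigma_{j+1},\Delta_{j+1})=\begin{cases}(2\sigma_j/\beta_j,\ 2\Delta_j)&\text{after eight successes},\\ (\sigma_j/\beta_j,\ \Delta_j/2)&\text{after exclusion},\\ (\sigma_j/\beta_j,\ \Delta_j)&\text{after overflow}.\end{cases}$$

Denote by $x_k$ the point $\bar x$ held by the method just before its oracle call number $k+1$.

**Theorem 2** *There is an absolute constant $C$ such that, for all $k\ge2$,*

$$f(x_k)-f^*\le C\left(\frac{L_k\,\rho_k(z^*)^3}{k^2}+\frac{L\|z^*\|^3}{k^7}\right).\tag{4.8}$$

**Proof:**
Put $R=\|z^*\|$. The initial step is accurate, because the Hessian is $L$-Lipschitz. By (4.2) and Lemma 3,

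$$0\le f(T)-f^*\le\langle g,x_0-x^*\rangle-\omega\le\tfrac32Lr^2R-\tfrac12Lr^3.\tag{4.9}$$

If $r=0$, then $x_0$ is optimal. Otherwise $0<r\le3R$.

Note that $\frac{33}{32}\le\beta_j\le\frac{17}{16}$, so $\beta_j^{10}\le2$. The sequence $m_j\sigma_j$ is nondecreasing, and $r=8m_0\sigma_0$. By induction on the tests, (4.4) shows that throughout round $j$

$$\|\bar x-x_0\|\le\big(8+48(j+1)\big)m_j\sigma_j\le m_j^3\sigma_j .$$

Thus (2.3) holds, and Lemma 5 applies to every test.

Let $G_j$ be the value of $U-f^*$ at the start of round $j$, and let $t_j=\rho_{m_j}(z^*)/\sigma_j$. By the monotonicity properties of $\rho_m$, the ratio $t_{j+1}/t_j$ lies in $[\frac12,\frac12\beta_j]$ after eight successes. In the other two cases it lies in $[1,\beta_j]$. We claim that

$$t_j\ge\tfrac12,\qquad G_j\le7\Delta_j\max\{1,t_j\}.\tag{4.10}$$

By (2.1), $\frac{8R}{5r}\le t_0\le\frac{64R}r$. Together with (4.9), this proves (4.10) for $j=0$. Assume (4.10) for some $j$.

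* After eight successes we know that $G_j\ge8\Delta_j$. Hence $t_j>1$, so $t_{j+1}\ge\frac12$. Also $G_{j+1}\le7\Delta_jt_j\le7\Delta_{j+1}t_{j+1}$.
* After exclusion, $t_{j+1}\ge t_j$, and (4.5) gives $G_{j+1}\le6\Delta_{j+1}\max\{1,t_{j+1}\}$.
* After overflow, $t_{j+1}\ge t_j$, $\ \Delta_{j+1}=\Delta_j$ and $G_{j+1}\le G_j$.

This proves (4.10). In particular, $G_j\le56\Delta_jt_j^3$.

Now put $\varepsilon_m=L_m\rho_m(z^*)^3/m^2$. This sequence is nonincreasing, while

$$m^7\varepsilon_m=m^{1/2}\,\big(m^{3/2}L_m\big)\big(m\rho_m(z^*)\big)^3$$

is nondecreasing. Consider the potential $\Phi_j=m_j^7\Delta_jt_j^3$. After eight successes or exclusion we have $\Phi_{j+1}\le\frac12\beta_j^{10}\Phi_j\le\Phi_j$. After overflow, (4.6) gives

$$\Phi_{j+1}\le2\Phi_j\le12288\,m_j^7\varepsilon_{m_j}.$$

Since $\Phi_0\le64^{10}LR^3$, induction yields

$$G_j\le56\,\Phi_j/m_j^7\le56\max\big\{12288\,\varepsilon_{m_j},\ 64^{10}LR^3/m_j^7\big\}.\tag{4.11}$$

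Finally, let call number $k+1$ be made in round $j$. Then $f(x_k)-f^*\le G_j$, and

$$k\le2+8\cdot44\sum_{i\le j}m_i\le C_0m_j$$

with an absolute constant $C_0\ge1$. The two monotonicity properties of $\varepsilon_m$ give $\varepsilon_{m_j}\le C_0^7\varepsilon_k$. Thus (4.8) follows from (4.11). □

By (2.1), the first term in (4.8) is at least $L_1\|z^*\|^3/(125k^{13/2})$. So the second term matters only if $L$ overestimates the least Lipschitz constant $L_1$.

Let us estimate $L_k$ in two cases. If some admissible matrix has $\operatorname{tr}B\le1$, then $L_k\le k^{-3/2}$. Next, let $\mathcal G$ be the class of generalized linear models

$$f(x)=q(x)+\frac1N\sum_{i=1}^N\varphi_i(\langle a_i,x\rangle),\tag{4.12}$$

where $N$ is arbitrary, $q$ is any convex quadratic, $\|a_i\|\le1$, and each $\varphi_i$ is convex with 1-Lipschitz second derivative. The matrix $M=\frac1N\sum_ia_ia_i^\top$ has trace at most 1. By the Cauchy–Schwarz inequality, the left-hand side of (3.1) is at most $\|x-y\|\,\|h\|_M\|u\|_M$. Hence $B=k^{-2/3}I+k^{1/3}M$ is admissible, and $\kappa_k(B)\le2k^{-2/3}$. Therefore $L_k\le3/k$.

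Together with (2.1) and (2.2), this gives the following rates.

**Corollary 1** *Method (4.7) with $L=1$ has the errors below, up to an absolute constant factor. Here $1\le s\le2$.*

| | $\Vert z^*\Vert_2\le1$ | $\Vert z^*\Vert_s\le1$ | $\Vert z^*\Vert_1\le1$ |
|---|---|---|---|
| 1-Lipschitz Hessian | $k^{-7/2}$ | $k^{-2-3/s}$ | $k^{-5}$ |
| $f\in\mathcal G$ | $k^{-9/2}$ | $k^{-3-3/s}$ | $k^{-6}$ |
| admissible $B$ with $\operatorname{tr}B\le1$ | $k^{-5}$ | $k^{-7/2-3/s}$ | $k^{-13/2}$ |

*For general $L$ and compact $Q$, the choice $P=(Q-x_0)/w(Q)$ also gives $f(x_k)-f^*=O(Lw(Q)^3/k^5)$.*

The method is the same for all nine entries of the table.

## 5 Lower complexity bounds

Here we consider arbitrary deterministic methods that make $k$ oracle calls anywhere in $E$ and return a point of $Q$. The hard function is a chain of the type used in [1]. The passage through almost Euclidean subspaces is in the spirit of [8].

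**Lemma 6** *Let $N=k+1$ and $\lambda\ge0$. Suppose that the orthogonal projection of $Q$ onto a subspace $\mathcal V$ of dimension $2N$ contains a ball of radius $r$. Then for every method:*

1. *there is a convex $f$ with admissible matrix $\lambda\Pi$, where $\Pi$ is an orthogonal projector of rank $N$, on which the error is at least $\lambda^{3/2}r^3/(34N^{7/2})$;*
2. *there is $f\in\mathcal G$ on which the error is at least $r^3/(17N^{9/2})$.*

**Proof:**
After a translation, the ball is centered at zero. Put $\delta=r/\sqrt N$. For orthonormal $u_1,\dots,u_N\in\mathcal V$ let

$$\psi(x)=|\delta-\langle u_1,x\rangle|^3+\sum_{i=2}^N|\langle u_{i-1}-u_i,x\rangle|^3 .$$

Some point of $Q$ projects to $\delta\sum_iu_i$, so $\min_Q\psi=0$.

Run the method on a fixed multiple of $\psi$, and regard its output as query number $N$. After query $i$, choose a unit vector $u_i\in\mathcal V$ orthogonal to the first $i$ queries and to $u_1,\dots,u_{i-1}$. These are at most $2N-1$ conditions. At query $i$, all terms of $\psi$ with index above $i$ vanish together with their first two derivatives. So the answer depends only on $u_1,\dots,u_i$, and the construction is consistent.

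At the output we have $\langle u_N,x\rangle=0$. Hence the $N$ expressions inside the absolute values sum to $\delta$, and by convexity $\psi(x)\ge\delta^3/N^2=r^3/N^{7/2}$.

Let $\Pi$ project onto the span of the $u_i$. Put $b_1=u_1$ and $b_i=u_{i-1}-u_i$ for $i\ge2$. Then $|\langle b_i,h\rangle|\le\sqrt2\|h\|_\Pi$ and $\sum_i\langle b_i,h\rangle^2\le4\|h\|_\Pi^2$. The second derivative of $|t|^3$ is 6-Lipschitz. Since $6\cdot\sqrt2\cdot4<34$, the matrix $\lambda\Pi$ is admissible for $\lambda^{3/2}\psi/34$. Since $6\cdot2^{3/2}<17$, the function $\psi/(17N)$ has the form (4.12) with $a_i=b_i/\sqrt2$. □

For $B\succeq0$, let $\mathcal F(B)$ be the class of convex functions that have an admissible matrix $B'$ with $\kappa_j(B')\le\kappa_j(B)$ for all $j$. The choice $B=L^{2/3}I$ gives the class of [19]. A projector of rank one gives the last row of Corollary 1.

**Theorem 3** *Let $Q$ be a compact convex set invariant under permutations and sign changes of the coordinates. Let $x_0=0$, $P=\{0\}$ and $2\le k\le n/4-1$. Up to absolute constant factors, the least worst-case error of a deterministic method with $k$ calls equals*

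$$\frac{\kappa_k(B)^{3/2}\rho_k(Q)^3}{k^2}\quad\text{on }\mathcal F(B),\qquad\qquad\frac{\rho_k(Q)^3}{k^3}\quad\text{on }\mathcal G .$$

**Proof:**
For the upper bounds, apply Theorem 2 with $L=\kappa_1(B)^{3/2}\le(k\kappa_k(B))^{3/2}$ and with $L=1$, respectively. By (2.1), the second term in (4.8) is absorbed. If $B=0$, the objective is quadratic and one call suffices.

For the lower bounds, put $N=k+1$ and $J=4N\le8k$. Take $z\in Q$ with $\rho_k(z)=\rho_k(Q)$ and $z_1\ge z_2\ge\dots\ge0$. Let

$$a=\frac1J\sum_{i\le J}z_i,\qquad b^2=\sum_{i>J}z_i^2,\qquad\delta=\max\Big\{a,\frac b{\sqrt{2J}}\Big\}.$$

Splitting $z$ after coordinate $J$ shows that $\rho_k(z)\le\max\{8a,b/\sqrt k\}\le8\delta$.

We claim that $Q$ contains a $J$-dimensional cube with half-edge $\delta$. Together with any vector, $Q$ contains all vectors whose coordinates are no larger in absolute value. If $\delta=a$, the claim follows by averaging $z$ over permutations of its first $J$ coordinates. If $\delta>a$, then $z_i<\delta$ for $i>J$, and $b^2=2J\delta^2$. So we can greedily form $J$ disjoint blocks of these coordinates, each with squared norm in $[\delta^2,2\delta^2)$. The restrictions of $z$ to the blocks, scaled to length $\delta$, generate the cube.

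By Kashin's theorem [10], $\mathbb R^J$ has a subspace of dimension $J/2$ on which $\|u\|_1\ge c\sqrt J\|u\|$, with an absolute constant $c>0$. In the coordinates of the cube, its support function is $\delta\|u\|_1$. Hence its projection onto this subspace contains a ball of radius $c\delta\sqrt J$.

Now apply Lemma 6 with $\lambda=\kappa_N(B)\ge\frac12\kappa_k(B)$. The hard function belongs to $\mathcal F(B)$, because $\kappa_j(\lambda\Pi)=\lambda\min\{1,N/j\}\le\kappa_j(B)$ for all $j$. □

For $Q=\mathcal B_s$, the vector with $k$ coordinates equal to $k^{-1/s}$ shows that $\rho_k(Q)\ge\frac12k^{-1/s}$. Thus all entries of the table in Corollary 1 are optimal.

The same arguments cover two other standard sets, for the class of [19].

* If $n\ge8(k+1)$, the standard simplex contains a translate of the cube generated by the vectors $(e_{2i-1}-e_{2i})/(2J)$, $i\le J$, where $e_i$ are the coordinate vectors. Its minimax error is therefore $\Theta(L/k^5)$.
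* The nuclear-norm unit ball of $d\times d$ matrices has width at most $2\sqrt d$. Among the matrices supported on $j$ given rows, it contains the Frobenius ball of radius $j^{-1/2}$. With $j=\lceil(2k+2)/d\rceil$, Lemma 6 and Corollary 1 give the minimax error $\Theta(Ld^{3/2}/k^5)$ for $d\le k\le d^2/2-1$.

## 6 A second-order method for variational inequalities

Let $Q$ be compact with more than one point, and let $F$ be as in Section 3. We measure the quality of $\hat x\in Q$ by

$$\operatorname{gap}(\hat x)=\max_{z\in Q}\langle F(z),\hat x-z\rangle .$$

The rate proved in [19, Theorem 4] is $O(1/k)$. In terms of $L$ and the diameter of $Q$, the optimal rate is now known to be $k^{-5/2}$ [22, 23].

> **Method (6.1)** for accuracy $\epsilon>0$.
>
> For $m=64,128,\dots$, run search (3.7) with $\bar x=x_0$, $\ \sigma=\rho_m(Q)$, $\ \ell=\epsilon/512$ and $y=v$. In Step 3, always record $(T,g)$ and cut by $g$.
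>
> At the first exclusion, let $(T_i,g_i)$ be the pairs recorded in that search. Choose convex weights $\nu_i$ minimizing $\max_{z\in Q}\sum_i\nu_i\langle g_i,T_i-z\rangle$. Return $\hat x=\sum_i\nu_iT_i$.

**Theorem 4** *Let $k\ge1$ satisfy $6144\,L_k\rho_k(Q)^3<\epsilon$. Then method (6.1) stops after $O(k)$ oracle calls, and $\operatorname{gap}(\hat x)\le\epsilon$.*

**Proof:**
By Theorem 1, overflow is impossible once $m\ge k$. Each search costs $O(m)$ calls, which proves the first claim.

Consider the search that ends with exclusion, and note that $Z=Q$. Suppose that some $z\in Q$ has $\langle g_i,T_i-z\rangle>\epsilon$ for all recorded pairs. Then at each cut of Step 3,

$$\langle g,v-z\rangle>\omega+\epsilon\overset{(3.5)}{\ge}8\|g\|_\Sigma,$$

contrary to Theorem 1. So at least one pair was recorded, and $\max_{z\in Q}\min_i\langle g_i,T_i-z\rangle\le\epsilon$. By the minimax theorem, $\sum_i\nu_i\langle g_i,T_i-z\rangle\le\epsilon$ on $Q$. Finally, monotonicity and (3.4) give

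$$\langle F(z),T_i-z\rangle\le\langle F(T_i),T_i-z\rangle\le\langle g_i,T_i-z\rangle .$$

Summing with weights $\nu_i$ completes the proof. □

On the simplex or a product of two simplices, (2.1) gives $\rho_k(Q)\le4/k$. The gap after $k$ calls is then $O(L/k^3)$, which improves on $k^{-5/2}$.

## 7 Discussion

Our estimates count oracle calls. The cubic subproblem is the one in [19], and a correction of the metric is a rank-two update. The expensive new operation is finding a center for the measure (2.4). We used the fraction $\frac23$ rather than $1-1/e$ so that an approximate centroid is enough. Such points can be obtained by log-concave sampling [2, 15], but we have not analyzed the arithmetic cost. The absolute constant in Theorem 2 is very large, and we do not propose method (4.7) as a practical algorithm.

Theorem 3 concerns deterministic methods, and it is sharp for the classes $\mathcal F(B)$, which are closed under averaging of the eigenvalues. For one fixed matrix $B$ with rapidly decaying spectrum, faster rates may be possible. We also do not claim that Theorem 4 is optimal. On a Euclidean ball with $L_k=L$ it is weaker than the bounds of [22, 23], and we do not know the exact rate for variational inequalities on the simplex.

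## References

[1] Arjevani Y., Shamir O., Shiff R., Oracle complexity of second-order methods for smooth convex optimization, *Math. Program.*, 2019, **178**, 327–360.

[2] Bertsimas D., Vempala S., Solving convex programs by random walks, *J. ACM*, 2004, **51**, 540–556.

[3] Bullins B., Guzmán C., Martínez-Rubio D., Molina M., The first-order oracle complexity of Lipschitz convex optimization in nondual settings, arXiv:2609.20687, 2026.

[4] Carmon Y., Hausler D., Jambulapati A., Jin Y., Sidford A., Optimal and adaptive Monteiro–Svaiter acceleration, *NeurIPS*, 2022.

[5] Christiano P., Kelner J.A., Mądry A., Spielman D.A., Teng S.-H., Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs, *STOC*, 2011.

[6] Eskenazis A., Nayar P., Tkocz T., Gaussian mixtures: entropy and geometric inequalities, *Ann. Probab.*, 2018, **46**, 2908–2945.

[7] Gilad-Bachrach R., Navot A., Tishby N., Bayes and Tukey meet at the center point, *COLT*, 2004.

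[8] Guzmán C., Nemirovski A., On lower complexity bounds for large-scale smooth convex optimization, *J. Complexity*, 2015, **31**, 1–14.

[9] Jiang R., Mokhtari A., Accelerated quasi-Newton proximal extragradient: faster rate for smooth convex optimization, *NeurIPS*, 2023.

[10] Kashin B.S., Diameters of some finite-dimensional sets and classes of smooth functions, *Izv. Akad. Nauk SSSR Ser. Mat.*, 1977, **41**, 334–351.

[11] Kovalev D., Gasnikov A., The first optimal acceleration of high-order methods in smooth convex optimization, *NeurIPS*, 2022.

[12] Kunstner F., Portella V.S., Schmidt M., Harvey N., Searching for optimal per-coordinate step-sizes with multidimensional backtracking, *NeurIPS*, 2023.

[13] Lan G., Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization, *Math. Program.*, 2015, **149**, 1–45.

[14] Loginov T., Gasnikov A., Dorn Yu., Shestakov A., Tupitsa N., Osmanov O., Dvinskikh D., The complexity of convex optimization with mismatched geometry, arXiv:2609.32910, 2026.

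[15] Lovász L., Vempala S., The geometry of logconcave functions and sampling algorithms, *Random Structures Algorithms*, 2007, **30**, 307–358.

[16] Martínez-Rubio D., Bullins B., Guzmán C., Molina M., Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization, arXiv:2609.21880, 2026.

[17] McMullen P., Inequalities between intrinsic volumes, *Monatsh. Math.*, 1991, **111**, 47–53.

[18] Monteiro R.D.C., Svaiter B.F., An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods, *SIAM J. Optim.*, 2013, **23**, 1092–1125.

[19] Nesterov Yu., Cubic regularization of Newton's method for convex problems with constraints, CORE Discussion Paper 2006/39, 2006.

[20] Shor N.Z., *Minimization Methods for Non-Differentiable Functions*, Springer, Berlin, 1985.

[21] Šidák Z., Rectangular confidence regions for the means of multivariate normal distributions, *J. Amer. Statist. Assoc.*, 1967, **62**, 626–633.

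[22] Zhang H., Wu W., Zhang C., Fang C., Li H., Lin Z., Matching higher-order oracle complexity for smooth monotone variational inequalities, arXiv:2609.13462, 2026.

[23] Zhang X., Chen L., Pan L., Liu C., Yang J., Zhang J., Optimal high-order methods for solving monotone variational inequalities, arXiv:2609.23557, 2026.

[24] Optimal oracle complexity across all dimensions with quadratic work per iteration, arXiv:2612.37288, 2026.
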